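\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sn}{sn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}

\title{The rank of ReLU matrix decompositions of manifold data\\ is a topological invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU matrix decomposition (RMD) approximates a sparse nonnegative matrix $X$ by $\max(0,\Theta)$, where $\Theta$ has low rank. One of the original motivations for this model is the case where $X$ records the similarities between points of a $d$-dimensional manifold $M$ that are less than $\rho$ apart. We determine the rank that such data require as $\rho\to0$, for every compact connected smooth manifold.
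Our first result is that the relative errors of the least-squares model and of its latent formulation tend to zero if and only if the rank is at least $d+2$.
Our second and main result is that the entrywise error tends to zero if and only if the rank is at least $p(M)+2$. Here $p(M)$ is the least $k$ such that some immersion of $M$ in the sphere $S^k$ lifts to an embedding in $S^k\times\R$. At this rank the error is bounded by a power of $\rho$. One rank below, it is at least a constant that depends only on $d$. The threshold therefore depends only on the diffeomorphism type of $M$, and not on its curvature, the ambient dimension or the number of points. It is $4$ for a two-dimensional sphere of any shape, $5$ for a torus or a Klein bottle, and $6$ for a projective plane.
Our constructions also show that least-squares RMD is ill-posed, which answers a question of Gillis, Porcelli and Seraghiti, and that distance matrix completion by RMD is unstable at short range.
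\end{abstract}

\noindent\textbf{Keywords.} Nonlinear matrix decomposition, rectified linear unit, manifold learning, Euclidean distance matrices, convex integration, immersions.

\smallskip
\noindent\textbf{AMS subject classifications.} 15A23, 65F55, 62R30, 57R40, 57R42.

\section{Introduction}

Given a nonnegative matrix $X$ and an integer $r$, a ReLU matrix decomposition (RMD) is an approximation $X\approx\max(0,\Theta)$ in which $\rank(\Theta)\le r$ and the maximum is taken entry by entry. The model is due to Saul~\cite{saul1,saul2}. Its strength is that the zeros of $X$ constrain only the signs of the corresponding entries of $\Theta$. For instance, every identity matrix has an exact RMD of rank at most $3$. The two usual formulations are least-squares RMD (LS-RMD),
\begin{equation}\label{eq:ls}
\min_\Theta\ \|X-\max(0,\Theta)\|_F^2\quad\text{such that}\quad\rank(\Theta)\le r,
\end{equation}
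and Latent-RMD,
\begin{equation}\label{eq:lat}
\min_{Z,\Theta}\ \|Z-\Theta\|_F^2\quad\text{such that}\quad\rank(\Theta)\le r,\quad\max(0,Z)=X.
\end{equation}
Gillis, Porcelli and Seraghiti~\cite{gps} compared these problems, gave convergent algorithms for the second one, and applied them to manifold learning and to Euclidean distance matrix completion (EDMC).

Up to scaling, both applications lead to the matrix
\begin{equation}\label{eq:X}
X_{ij}=\varphi_\rho(x_i,x_j),\qquad \varphi_\rho(x,y)=\max\Big(0,\,1-\frac{\|x-y\|^2}{\rho^2}\Big),
\end{equation}
built from points $x_1,\dots,x_n\in\R^N$ and a radius $\rho$. It has an obvious exact RMD of rank at most $N+2$. The premise of~\cite{saul2} is that a much smaller rank should suffice when the points lie on a manifold $M$ of dimension $d\ll N$. This raises a basic question: \emph{which rank is needed, and what does it measure?} It could depend on the accuracy, on the curvature of $M$, or on its volume in units of $\rho$. We answer this question in the sparse limit $\rho\to0$.

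\paragraph{Outline and contribution}
Section~\ref{sec:data} describes the setting and discusses previous works.

Section~\ref{sec:ls} treats the models \eqref{eq:ls} and \eqref{eq:lat}. We first show that the infimum in \eqref{eq:ls} need not be attained (Example~\ref{ex:id}), a point left open in~\cite{gps}. We then prove that, for manifold data, both models have their threshold at rank $d+2$ (Theorem~\ref{th:ls}). The construction tears $M$ into pieces, so a small least-squares error does not mean that all neighborhoods are preserved.

Section~\ref{sec:max} contains our main result (Theorem~\ref{th:main}). For sufficiently dense samples, as $\rho\to0$,
\[
\inf_{\rank(\Theta)\le r}\ \max_{i,j}\,|X_{ij}-\max(0,\Theta_{ij})|\longrightarrow0
\qquad\text{if and only if}\qquad r\ge p(M)+2,
\]
where $p(M)\in\{d,\dots,2d\}$ is an invariant from differential topology (Definition~\ref{def:p}). The lower bound makes no assumption on the symmetry, the size or the regularity of the factors of $\Theta$. Its proof shows that any entrywise accurate RMD, however it was computed, yields a smooth embedding of $M$ (Theorem~\ref{th:emb}).

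In Section~\ref{sec:cons}, we compute the threshold for all surfaces and for some manifolds of higher dimension. We also show that a small residual does not determine the geometry: in EDMC, the residual can tend to zero while the long distances are wrong by any prescribed factor greater than one (Theorem~\ref{th:edmc}).

\section{RMD of manifold data}\label{sec:data}

\subsection{Manifold learning and EDMC}

Threshold similarity matching~\cite{saul2} decomposes the matrix with entries $\max(0,\langle z_i,z_j\rangle-\tau\|z_i\|\|z_j\|)$, where $\tau\in(0,1)$. With $x_i=z_i/\|z_i\|$ and $\rho^2=2(1-\tau)$, these entries equal $(1-\tau)\|z_i\|\|z_j\|X_{ij}$. Positive row and column scalings commute with the ReLU and preserve the rank, so \eqref{eq:X} is the normalized form of this problem.

In EDMC, one observes the distances smaller than $\rho$, that is, the matrix $\rho^2X$. The model of~\cite{gps} seeks a low-rank matrix $D$ with $\rho^2X_{ij}\approx\max(0,\rho^2-D_{ij})$, and uses $D$ as the estimate of the squared distances.

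\subsection{Setting and notation}

Throughout, $M\subset\R^N$ is a compact connected $C^\infty$ submanifold of dimension $d\ge1$, possibly with boundary. The sample $x_1,\dots,x_n$ lies in $M$, the matrix $X$ is given by \eqref{eq:X}, and $0<\rho\le1$. Unless stated otherwise, the positive constants $c$ and $C$, and those in $O(\cdot)$, may depend on $M$ but not on $\rho$ or on the sample. We write $\|A\|_{\max}=\max_{i,j}|A_{ij}|$ and define
\begin{gather*}
E_{\rm LS}(r)=\inf\frac{\|X-\max(0,\Theta)\|_F}{\|X\|_F},\qquad
E_{\rm Lat}(r)=\inf\frac{\|Z-\Theta\|_F}{\|X\|_F},\\
E_{\max}(r)=\inf\|X-\max(0,\Theta)\|_{\max},
\end{gather*}
where the infima are over $\rank(\Theta)\le r$ and $\max(0,Z)=X$. Since the ReLU is $1$-Lipschitz, $E_{\rm LS}\le E_{\rm Lat}$.

Our upper bounds hold for every sample. Lower bounds require the sample to cover $M$. We call it \emph{$\delta$-dense} if every ball of radius $\delta\rho$ centered on $M$ contains a sample point. We call it \emph{$(\delta,R)$-uniform} if, for some integer $m\ge1$, every such ball contains between $m$ and $Rm$ sample points. Independent points with a density bounded above and below have both properties with high probability, for a suitable $R$, once $n\rho^d$ is a large multiple of $\log n$. The results thus cover matrices with $O(\log n)$ nonzeros per row.

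Let $M'$ be $M$ with an open collar of its boundary removed, so that $M'=M$ if there is no boundary. It is diffeomorphic to $M$ and lies in the interior of $M$. For $y\in M'$, we identify $T_yM$ isometrically with $\R^d$ and use the rescaled normal coordinates
\begin{equation}\label{eq:chart}
\zeta(s)=\exp_y(\rho s),\qquad\|s\|\le2.
\end{equation}
For small $\rho$, this chart contains all points of $M$ within distance $\rho$ of $y$. As $\rho\to0$, the map $(\zeta(s)-y)/\rho$ converges with all its derivatives to the inclusion of $T_yM$ in $\R^N$, uniformly in $y$.

\subsection{Previous works}

Most work on RMD is algorithmic; see~\cite{gps,saul3,seraghiti} and the references therein. Liu et al.~\cite{liu} study the recovery of a planted low-rank matrix from its positive entries. The closest results on the rank itself are those of Saul et al.~\cite{saul3}. They give exact decompositions for rings, hypercubes and block diagonal matrices, and they bound the rank from below by that of any positive submatrix. Theorem~\ref{th:ls}(b) is a robust form of that bound. Such a local argument cannot detect the topology of $M$. Topological lower bounds of a different kind are known for the sign rank~\cite{hhm}.

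Upper bounds for \eqref{eq:X} follow from any embedding of $M$ that nearly preserves short distances. Random projections~\cite{bw} give a rank that grows with the accuracy and with the volume and curvature of $M$. Verma~\cite{verma} removed the dependence on the accuracy by bringing Nash's construction to manifold learning. The best bound of this type comes from the Nash--Kuiper theorem~\cite{nash,kuiper}: if $M$ embeds in $\R^k$ with $k>d$, then it has a $C^1$ isometric embedding there, and hence $E_{\max}(k+2)\to0$. We will see that this is not optimal in general. It misses the threshold for every ball, for every sphere and for the Klein bottle.

To reach the threshold, we use nonsymmetric matrices built from Bregman divergences, whose linearization by lifting is classical~\cite{bnn}. Their local metrics are Hessian, and a generic metric in dimension at least $3$ is not Hessian~\cite{aa}. We therefore approximate the metric by adapting the Nash--Kuiper corrugations, with geometrically growing frequencies as in~\cite{cds}. The lower bound uses the compression theorem of Rourke and Sanderson~\cite{rs} and a theorem of do Carmo and Warner~\cite{dw}.

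\section{LS-RMD and Latent-RMD}\label{sec:ls}

We start with an example showing that LS-RMD is ill-posed. It uses a diagonal scaling of the kind familiar from border rank constructions. The same device will save one unit of rank in Section~\ref{sec:max}.

\begin{example}\label{ex:id}
For the identity matrix of order $n\ge5$ and $r=2$, the infimum in \eqref{eq:ls} is zero and is not attained.
\end{example}

\begin{proof}
For $t>1$, the matrix $\Theta_{ij}=t^{j-i}(1+i-j)$ has rank $2$. Its entries equal $1$ on the diagonal, are nonpositive above it, and are at most $n/t$ below it. Letting $t\to\infty$ shows that the infimum is zero.

Suppose that $I=\max(0,WH)$, where $H$ has columns $h_j\in\R^2$. Row $j$ of $W$ is positive on $h_j$ and nonpositive on the other columns. Hence no $h_j$ is a nonnegative combination of the others. Order five of these vectors by angle. The angles spanned by the five cyclically consecutive triples sum to $4\pi$, so one of them is less than $\pi$. The middle vector of that triple is a nonnegative combination of its neighbors, a contradiction.
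\end{proof}

We now return to the matrix \eqref{eq:X}. The next two lemmas will each be used twice.

\begin{lemma}\label{lem:pairs}
For any fixed $C_0$, the number of pairs $(i,j)$ with $\|x_i-x_j\|\le C_0\rho$ is $O(\|X\|_F^2)$.
\end{lemma}

\begin{proof}
Tile $\R^N$ by cubes of diameter $\rho/2$, and let $n_Q$ be the number of sample points in the cube $Q$. Then $\|X\|_F^2\ge\frac9{16}\sum_Qn_Q^2$. Each cube is within distance $C_0\rho$ of $O(1)$ cubes, and $2n_Qn_{Q'}\le n_Q^2+n_{Q'}^2$.
\end{proof}

\begin{lemma}\label{lem:basis}
Let $\mathcal A=\{0,\frac14e_1,\dots,\frac14e_d,-\frac14e_1\}\subset\R^d$. For every $\sigma\in\R$, the polynomials $1-\sigma-\|s-q\|^2$, $q\in\mathcal A$, form a basis of the span of $1,s_1,\dots,s_d,\|s\|^2$. Moreover, the matrix $A=(1-\|q-q'\|^2)_{q,q'\in\mathcal A}$ is nonsingular.
\end{lemma}

\begin{proof}
Subtracting the polynomial with $q=0$ from the others gives $\frac12s_i-\frac1{16}$ for $1\le i\le d$, and $-\frac12s_1-\frac1{16}$. These span the affine functions, which proves the first claim. An element of the span that vanishes on $\mathcal A$ is zero, as one sees by evaluating first at $0$, then at $\pm\frac14e_1$, and then at the remaining points. This proves the second claim.
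\end{proof}

\begin{theorem}\label{th:ls}
\begin{enumerate}
\item[(a)] For every sample, $E_{\rm LS}(d+2)\le E_{\rm Lat}(d+2)\le C\rho^{2/5}$.
\item[(b)] There is $\delta_d>0$, depending only on $d$, such that $E_{\rm Lat}(d+1)\ge E_{\rm LS}(d+1)\ge c/R$ for all small $\rho$ and every $(\delta_d,R)$-uniform sample.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume that $\rho$ is small. We use a random partition, as is standard in local dimension reduction~\cite{brs}. Take a uniformly shifted grid of cubes of side $\ell=\rho^{1/5}$ in $\R^N$. Set $\omega_i=1$ if the ball of radius $\rho$ around $x_i$ lies in one cube, and $\omega_i=0$ otherwise. The probability that $\omega_i=0$ is at most $2N\rho/\ell$.

For each cube $Q$ that meets $M$, let $\Pi_Q$ be the orthogonal projection onto the tangent space at some point of $M\cap Q$, identified with $\R^d$. Chords of $M\cap Q$ make an angle $O(\ell)$ with this space, so
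\[
\|\Pi_Q(x-y)\|^2=(1-O(\ell^2))\|x-y\|^2\qquad(x,y\in M\cap Q).
\]
For $x_i\in Q$, put $y_i=\Pi_Qx_i+t_Q$. The translations $t_Q\in\R^d$ are chosen so that points from different cubes are more than $\rho$ apart. The matrix
\[
\Theta_{ij}=\omega_i\omega_j\big(1-\|y_i-y_j\|^2/\rho^2\big)
\]
has rank at most $d+2$. Let $Z_{ij}=X_{ij}$ if $X_{ij}>0$, and $Z_{ij}=\min(0,\Theta_{ij})$ otherwise.

If $\omega_i\omega_j=0$, then $|Z_{ij}-\Theta_{ij}|=X_{ij}$. Now let $\omega_i\omega_j=1$. If $x_i$ and $x_j$ lie in different cubes, or are more than $2\rho$ apart, then $X_{ij}=0$ and $\Theta_{ij}\le0$, so $Z_{ij}=\Theta_{ij}$. Otherwise $|Z_{ij}-\Theta_{ij}|=O(\ell^2)$. By Lemma~\ref{lem:pairs}, the expectation of $\|Z-\Theta\|_F^2$ is $O(\rho/\ell+\ell^4)\|X\|_F^2=O(\rho^{4/5})\|X\|_F^2$.

(b) Choose $\eta\in(0,\frac14)$ so that every matrix within $2\eta$ of $A$ in the norm $\|\cdot\|_{\max}$ is nonsingular, and let $\delta_d=\eta/5$. Fix $y\in M'$. For each $q\in\mathcal A$, choose a set $I_q$ of $m$ indices whose points are within $\delta_d\rho$ of $\zeta(q)$. For small $\rho$ these sets are disjoint. Since $\varphi_\rho$ is $(2/\rho)$-Lipschitz in each argument, $|X_{ij}-A_{qq'}|\le\eta$ on $I_q\times I_{q'}$.

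Let $\rank(\Theta)\le d+1$, and select one row and one column from each $I_q$. Some selected entry satisfies $|X_{ij}-\max(0,\Theta_{ij})|\ge\eta$. Otherwise, because $A_{qq'}\ge\frac34$, the selected submatrix of $\Theta$ would be positive and within $2\eta$ of $A$, and so would have rank $d+2$. Averaging over all selections shows that the squared error on $(\bigcup_qI_q)^2$ is at least $\eta^2m^2$.

There are at least $c\rho^{-d}$ points $y\in M'$ at mutual distances at least $2\rho$, and their blocks are disjoint. The total squared error is therefore at least $c\eta^2m^2\rho^{-d}$. On the other hand, $n=O(Rm\rho^{-d})$ and each row of $X$ has $O(Rm)$ nonzeros, so $\|X\|_F^2=O(R^2m^2\rho^{-d})$.
\end{proof}

\section{Entrywise RMD}\label{sec:max}

The decomposition in Theorem~\ref{th:ls} discards the points near the cuts. A faithful embedding in the sense of~\cite{saul2} must instead reproduce the similarity of every pair, which is what $E_{\max}$ measures. The relevant invariant is the following.

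\begin{definition}\label{def:p}
A \emph{lifted immersion} of $M$ in a manifold $\Sigma$ is a pair $(f,\psi)$, where $f:M\to\Sigma$ is a smooth immersion, $\psi:M\to\R$ is smooth, and $(f,\psi):M\to\Sigma\times\R$ is injective. We denote by $p(M)$ the least $k$ such that $M$ has a lifted immersion in $S^k$.
\end{definition}

In other words, $f(M)$ may cross itself, provided that a height function separates the sheets. Such maps $f$ are known as projected embeddings~\cite{am}. Let $e(M)$ be the least dimension of a Euclidean space in which $M$ embeds. Every embedding is a lifted immersion with $\psi=0$. Conversely, $\exp(\psi)f$ embeds $M$ in $\R^{k+1}$. Together with Whitney's embedding theorem, this gives
\begin{equation}\label{eq:pe}
\max\{d,\,e(M)-1\}\le p(M)\le e(M)\le2d.
\end{equation}

\begin{theorem}\label{th:main}
Let $p=p(M)$ and $\alpha=\big(1+\frac12p(p+1)^2\big)^{-1}$.
\begin{enumerate}
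\item[(a)] For every sample, $E_{\max}(p+2)\le C\rho^\alpha$.
\item[(b)] There are $\varepsilon_d>0$, depending only on $d$, and $\rho_0>0$, depending only on $M$, such that $E_{\max}(p+1)\ge\varepsilon_d$ whenever $\rho\le\rho_0$ and the sample is $\varepsilon_d$-dense.
\end{enumerate}
\end{theorem}

We prove (a) in Section~\ref{sec:upper} and (b) in Section~\ref{sec:lower}. The proofs of Lemmas~\ref{lem:start}, \ref{lem:corr} and~\ref{lem:compress} are given in the Appendix.

\subsection{A decomposition of rank $p(M)+2$}\label{sec:upper}

The construction has three steps.
\begin{enumerate}
\item[Step 1] A lifted immersion in dimension $k$ gives a family of kernels of rank at most $k+2$. We choose one that is positive on each distant pair $(x,y)$, unless $y$ lies strictly below $x$.
\item[Step 2] We corrugate this kernel so that it nearly equals $\|x-y\|^2$ on close pairs. Its rank bound is preserved, and its values on distant pairs barely change.
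\item[Step 3] We suppress the remaining distant pairs by the scaling of Example~\ref{ex:id}.
\end{enumerate}

\paragraph{Step 1}
Let $\Sigma\subset\R^{k+1}$ be either the unit sphere $S^k$, in which case we put $\kappa=1$, or the hyperplane $\{1\}\times\R^k$, in which case we put $\kappa=0$. The second case is needed only in Section~\ref{sec:edmc}. Fix a lifted immersion $(f,\psi)$ of $M$ in $\Sigma$.

We first thicken $M$ to dimension $k$. Extend $M$, $f$ and $\psi$ slightly beyond the boundary of $M$, if there is one. The normal bundle of $f$ consists of the pairs $(x,v)$ with $v\in T_{f(x)}\Sigma$ orthogonal to the image of $df_x$. It is a $k$-dimensional submanifold of $\R^N\times\R^{k+1}$, and it contains $M$ as $M\times\{0\}$. Set $f(x,v)=\exp_{f(x)}(v)$ and $\psi(x,v)=\psi(x)$. Then $df$ is invertible along $M$. Let $U$ be a connected open neighborhood of $M$ in this bundle, with compact closure on which $df$ is invertible.

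There are two metrics on $U$. The metric $g$ is induced by the Euclidean norm, and $g_0$ is the pullback by $f$ of the metric of $\Sigma$. Geodesics and the covariant derivative $\nabla$ refer to $g_0$. Fix a compact neighborhood $U_1$ of $M$ and a compact neighborhood $U_2$ of $U_1$, both in $U$. Fix $t_0>0$ such that any $x,y\in U_1$ with $\|x-y\|\le2t_0$ are joined in $U_2$ by a minimizing geodesic of length at most $1$. On $U_1$, the geodesic and Euclidean distances are comparable.

Let $u\in C^\infty(U)$ and $x\in U$. The space $\R^{k+1}$ is the direct sum of $\R f(x)$ and the image of $df_x$. Hence there is a unique $P_u(x)\in\R^{k+1}$ such that the function $\langle P_u(x),f(\cdot)\rangle$ has the same value and differential at $x$ as $u$. This vector is linear in $(u(x),du_x)$. Define
\begin{equation}\label{eq:K}
K_u(x,y)=2u(y)-2\langle P_u(x),f(y)\rangle,\qquad G_u=\nabla^2u+\kappa ug_0 .
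\end{equation}
For $\kappa=0$, the kernel $K_u$ is locally twice the Bregman divergence of $u$.

Let $\beta$ be a unit-speed geodesic with $\beta(0)=x$. Since $(f\circ\beta)''=-\kappa f\circ\beta$, the function $\phi(t)=K_u(x,\beta(t))$ satisfies $\phi''+\kappa\phi=2G_u(\beta',\beta')$ and $\phi(0)=\phi'(0)=0$. Therefore
\begin{equation}\label{eq:taylor}
K_u(x,\beta(t))=2\int_0^t\sn(t-s)\,G_u(\beta'(s),\beta'(s))\,ds,
\end{equation}
where $\sn(t)=\sin t$ if $\kappa=1$, and $\sn(t)=t$ if $\kappa=0$.

\begin{lemma}\label{lem:start}
There are $u_0\in C^\infty(U)$ and $\gamma>0$ such that $G_{u_0}-g$ is positive definite on $U$ and, for all $x,y\in M$ with $\|x-y\|\ge t_0$,
\begin{equation}\label{eq:alt}
K_{u_0}(x,y)\ge2\gamma\qquad\text{or}\qquad\psi(x)-\psi(y)\ge\gamma .
\end{equation}
\end{lemma}

\paragraph{Step 2}
By \eqref{eq:taylor}, the kernel $K_{u_0}$ overestimates short squared distances. The next lemma removes the excess by adding small, rapid oscillations to $u_0$ and reparametrizing $U$.

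\begin{lemma}\label{lem:corr}
Let $G_{u_0}-g$ be positive definite on $U$, and let $J=\frac12k(k+1)^2$. For every large $\lambda$, there are $u\in C^\infty(U)$ and a diffeomorphism $\Psi$ of $U$, equal to $u_0$ and to the identity outside a fixed compact set, such that
\begin{enumerate}
\item[(i)] $\|u-u_0\|_{C^1}+\|\Psi-\id\|_{C^0}=O(\lambda^{-1})$;
\item[(ii)] $d\Psi$ and its inverse are $O(1)$;
\item[(iii)] $\|u-u_0\|_{C^3}+\|\Psi-\id\|_{C^2}=O(\lambda^J)$;
\item[(iv)] $G_u=\Psi^*g+O(\lambda^{-1})$ on $U_2$.
\end{enumerate}
The implied constants do not depend on $\lambda$.
\end{lemma}

With these $u$ and $\Psi$, we define our substitute for the squared distance:
\begin{equation}\label{eq:D}
D(x,y)=K_u\big(\Psi^{-1}(x),\Psi^{-1}(y)\big),\qquad x,y\in M.
\end{equation}
By \eqref{eq:K}, $D$ is a function of $y$ alone plus an inner product in $\R^{k+1}$ of a function of $x$ with a function of $y$. The same is true of $1-D/\rho^2$. Hence \emph{both kernels have rank at most $k+2$}.

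\begin{lemma}\label{lem:D}
For large $\lambda$ and $x,y\in M$, with constants independent of $\lambda$,
\begin{align}
D(x,y)&=K_{u_0}(x,y)+O(\lambda^{-1}),\label{eq:Dfar}\\
D(x,y)&\ge c_1\|x-y\|^2&&\text{if }\|x-y\|\le t_0,\label{eq:Dmid}\\
D(x,y)&=\|x-y\|^2\big(1+O(\lambda^{-1}+\lambda^J\|x-y\|)\big)&&\text{if }\|x-y\|\le\lambda^{-J},\label{eq:Dnear}
\end{align}
where $c_1>0$.
\end{lemma}

\begin{proof}
Let $x'=\Psi^{-1}(x)$ and $y'=\Psi^{-1}(y)$. By (i), these points lie in $U_1$ and are within $O(\lambda^{-1})$ of $x$ and $y$. Also $P_u-P_{u_0}=O(\lambda^{-1})$. This gives \eqref{eq:Dfar}.

Suppose that $0<\|x-y\|\le t_0$. Then $x'$ and $y'$ are joined in $U_2$ by a unit-speed minimizing geodesic $\beta$ of length $t\le1$. By (ii), $t$ is comparable to $\|x-y\|$, uniformly in $\lambda$. By (ii) and (iv), $G_u\succeq cg_0$ on $U_2$. Thus \eqref{eq:taylor} gives \eqref{eq:Dmid}.

Finally, let $v=d\Psi(\beta'(0))$. Since $\nabla G_u=O(\lambda^J)$ by (iii), formula \eqref{eq:taylor} and (iv) give
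\[
D(x,y)=t^2\big(\|v\|^2+O(\lambda^{-1}+\lambda^Jt)\big).
\]
Taylor's formula for $\Psi\circ\beta$ gives $y-x=tv+O(\lambda^Jt^2)$. When $\lambda^Jt=O(1)$, it follows that $\|x-y\|^2=t^2(\|v\|^2+O(\lambda^Jt))$. Comparing the two expressions proves \eqref{eq:Dnear}.
\end{proof}

\paragraph{Step 3}
It remains to choose $\lambda$ and to deal with the second alternative in \eqref{eq:alt}.

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
We may assume that $\rho$ is small. Take $\Sigma=S^p$, so that $\alpha=1/(J+1)\le\frac12$, and let $u_0$ be given by Lemma~\ref{lem:start}. Put $\lambda=\rho^{-\alpha}$, so that $\lambda^{-1}=\lambda^J\rho=\rho^\alpha$. Define
\[
\theta(x,y)=\exp\Big(\frac{\psi(y)-\psi(x)}{\sqrt\rho}\Big)\Big(1-\frac{D(x,y)}{\rho^2}\Big),\qquad\Theta_{ij}=\theta(x_i,x_j).
\]
The exponential only scales rows and columns, so $\rank(\Theta)\le p+2$. Fix $C_0\ge1$ with $c_1C_0^2\ge1$. We show that $\max(0,\theta)=\varphi_\rho+O(\rho^\alpha)$ on $M\times M$.

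\emph{Case 1: $\|x-y\|\le C_0\rho$.} The exponential is $1+O(\sqrt\rho)$. By \eqref{eq:Dnear}, we get $\theta(x,y)=1-\|x-y\|^2/\rho^2+O(\rho^\alpha)$, and we take positive parts.

\emph{Case 2: $C_0\rho<\|x-y\|\le t_0$.} Here $\varphi_\rho(x,y)=0$. By \eqref{eq:Dmid}, $D(x,y)\ge\rho^2$, so $\theta(x,y)\le0$.

\emph{Case 3: $\|x-y\|>t_0$.} Again $\varphi_\rho(x,y)=0$. Under the first alternative in \eqref{eq:alt}, estimate \eqref{eq:Dfar} gives $D(x,y)\ge\gamma\ge\rho^2$, so $\theta(x,y)\le0$. Under the second, since $D$ is bounded by \eqref{eq:Dfar},
\[
\theta(x,y)\le C\rho^{-2}\exp(-\gamma/\sqrt\rho)=O(\rho^\alpha).\qedhere
\]
\end{proof}

\subsection{Optimality of the rank}\label{sec:lower}

We now go in the opposite direction and extract a lifted immersion from an arbitrary accurate RMD. The negative entries of $\Theta$ may be arbitrarily large, so we use two-sided estimates only on close pairs, and only upper bounds elsewhere.

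\begin{theorem}\label{th:emb}
There are $\varepsilon_d>0$, depending only on $d$, and $\rho_0>0$, depending only on $M$, with the following property. Let $\rho\le\rho_0$, let the sample be $\varepsilon_d$-dense, and let $W\in\R^{n\times r}$ and $H\in\R^{r\times n}$ satisfy
\[
\|X-\max(0,WH)\|_{\max}\le\varepsilon_d .
\]
Then $r\ge d+2$, and normalized local averages of the columns of $H$ give a smooth embedding of $M'$ in $S^{r-1}$ that has a nowhere vanishing normal vector field. If $r=d+2$, its second fundamental form is definite at every point.
\end{theorem}

\begin{proof}
Write $\varepsilon=\varepsilon_d\le1/500$; its value is fixed below. For $x\in M$, let $w(x)$ and $\bar h(x)$ be the row of $W$ and the column of $H$ indexed by the sample point nearest to $x$, with ties broken by the index. Since $\varphi_\rho$ is $(2/\rho)$-Lipschitz in each argument, $\max(0,\langle w(x),\bar h(z)\rangle)$ is within $5\varepsilon$ of $\varphi_\rho(x,z)$. Hence
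\begin{align}
\langle w(x),\bar h(z)\rangle&\le\varphi_\rho(x,z)+5\varepsilon&&\text{for all }x,z\in M,\label{eq:up}\\
\langle w(x),\bar h(z)\rangle&\ge\varphi_\rho(x,z)-5\varepsilon&&\text{if }\varphi_\rho(x,z)>5\varepsilon.\label{eq:low}
\end{align}
Fix a smooth function $\chi\ge0$ on $\R$ with $\chi(0)>0$ and $\chi(t)=0$ for $t\ge1/400$. Define the smooth map
\[
h(y)=\frac{\int_M\chi(\|y-z\|^2/\rho^2)\,\bar h(z)\,dz}{\int_M\chi(\|y-z\|^2/\rho^2)\,dz},
\]
which averages $\bar h$ over the points within distance $\rho/20$ of $y$. We show that $h/\|h\|$ is the required embedding.

\emph{Local form.} Fix $y\in M'$ and use the chart \eqref{eq:chart}. Let $q\in\mathcal A$ and $\|s\|\le\frac12$. For small $\rho$, every point $z$ that contributes to $h(\zeta(s))$ satisfies $\|z-\zeta(q)\|\le0.81\rho$. Thus both \eqref{eq:up} and \eqref{eq:low} apply to $(\zeta(q),z)$. Derivatives in $s$ fall only on the averaging weights. In the chart, these weights converge with their derivatives to the corresponding radial weights on $\R^d$. Therefore
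\begin{equation}\label{eq:local}
\langle w(\zeta(q)),h(\zeta(s))\rangle=1-\sigma-\|s-q\|^2+\mathcal E_q(s),\qquad\|\mathcal E_q\|_{C^2}\le C_d\varepsilon+o(1).
\end{equation}
Here $\sigma=\int\|s\|^2\chi(\|s\|^2)\,ds\big/\int\chi(\|s\|^2)\,ds$, the constant $C_d$ depends only on $d$, and $o(1)$ depends only on $M$ and $\rho$. By Lemma~\ref{lem:basis}, fixed linear combinations of the functionals $\langle w(\zeta(q)),\cdot\rangle$ form a linear map $L:\R^r\to\R^{d+2}$ such that
\begin{equation}\label{eq:parab}
\big\|Lh(\zeta(s))-(1,s,\|s\|^2)\big\|_{C^2(\|s\|\le1/2)}\le C_d'\varepsilon+o(1).
\end{equation}
The rest of the proof only requires the right-hand side to be smaller than a constant depending on $d$. This determines first $\varepsilon_d$ and then $\rho_0$.

\emph{Immersion and normal field.} Let $\Delta$ be the Laplace--Beltrami operator of $M$, and let $\partial_i$ denote differentiation in $s_i$. At the center $y$ of the chart, $\rho^2\Delta h=\sum_i\partial_i^2h$. By \eqref{eq:parab}, $L$ maps the vectors
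\[
h,\quad\partial_1h,\ \dots,\ \partial_dh,\quad\rho^2\Delta h
\]
close to $(1,0,0)$, $(0,e_1,0),\dots,(0,e_d,0)$ and $(0,0,2d)$. These $d+2$ vectors are therefore linearly independent. In particular $r\ge d+2$, and $h/\|h\|$ is an immersion. The component of $\Delta h$ orthogonal to $h,\partial_1h,\dots,\partial_dh$ does not depend on the chart, and it is a smooth nowhere vanishing normal field.

\emph{Injectivity.} Suppose that $y,y'\in M'$ have the same image. After exchanging them if necessary, $h(y')=\mu h(y)$ with $\mu\ge1$. By \eqref{eq:low},
\[
\langle w(y),h(y')\rangle=\mu\langle w(y),h(y)\rangle\ge1-\tfrac1{400}-5\varepsilon>0.98 .
\]
If $\|y-y'\|\ge\rho/4$, all points that contribute to $h(y')$ are at distance at least $\rho/5$ from $y$. Then \eqref{eq:up} gives $\langle w(y),h(y')\rangle\le0.96+5\varepsilon\le0.97$, a contradiction. Hence $y'=\zeta(s')$ with $\|s'\|\le\frac12$. Divide the $d$ middle coordinates of $Lh(\zeta(s))$ by the first one. By \eqref{eq:parab}, the resulting map is $C^1$-close to the identity on the ball $\|s\|\le\frac12$, so it is injective. It takes the same value at $0$ and at $s'$, so $y'=y$.

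\emph{The case $r=d+2$.} Now $L$ is invertible. Let $\mathbf n$ be a unit vector orthogonal to $h,\partial_1h,\dots,\partial_dh$ at $y$. The second fundamental form of $h/\|h\|$ has entries
\[
\langle\mathbf n,\partial_i\partial_jh\rangle/\|h\|=\langle L^{-T}\mathbf n,L\partial_i\partial_jh\rangle/\|h\|.
\]
The vector $L^{-T}\mathbf n$ is orthogonal to $Lh$ and to each $L\partial_ih$, so its direction is close to $\pm(0,0,1)$. By \eqref{eq:parab}, the form is a nonzero multiple of a matrix close to $2I$.
\end{proof}

The normal field allows us to remove one more dimension. The next lemma is a form of the compression theorem~\cite[Theorem~2.1 and Addendum~(iii)]{rs}.

\begin{lemma}\label{lem:compress}
Suppose that $M$ has an embedding in $\R^{k+1}$ with a nowhere vanishing normal field. If $k>d$, or if $k=d$ and $M$ has nonempty boundary, then $p(M)\le k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
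Suppose that $E_{\max}(r)<\varepsilon_d$. We show that $p(M)\le r-2$. By Theorem~\ref{th:emb}, $r\ge d+2$ and $M$ embeds in $S^{r-1}$ with a nowhere vanishing normal field. The image misses a point, so stereographic projection gives such an embedding in $\R^{r-1}$. Lemma~\ref{lem:compress} then gives $p(M)\le r-2$, unless $r=d+2$ and $M$ has no boundary.

In this remaining case, if $d=1$ then $M$ is a circle and $p(M)=1$. If $d\ge2$, then $M$ is embedded as a two-sided, hence orientable, hypersurface of $S^{d+1}$ with definite second fundamental form. By the Gauss equation, its sectional curvatures exceed $1$. Do Carmo and Warner~\cite[Theorem~1.1]{dw} proved that a closed, connected, orientable hypersurface of $S^{d+1}$, $d\ge2$, with all sectional curvatures at least $1$ is diffeomorphic to $S^d$. Hence $p(M)=d=r-2$.
\end{proof}

\section{Consequences for the applications}\label{sec:cons}

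\subsection{Low-dimensional embedding}

Let $r^*(M)=p(M)+2$ be the threshold of Theorem~\ref{th:main}. For surfaces it can be listed completely.

\begin{corollary}\label{cor:surf}
If $d=2$, then
\[
r^*(M)=\begin{cases}
4&\text{if $M$ is a sphere, or is orientable with nonempty boundary},\\
6&\text{if $M$ has no boundary and has odd Euler characteristic},\\
5&\text{otherwise.}
\end{cases}
\]
\end{corollary}

\begin{proof}
A surface immersed in $S^2$ is orientable. If it has no boundary, the immersion is a covering, so the surface is a sphere. Conversely, an orientable surface with boundary embeds in $\R^3$ with a normal field, and Lemma~\ref{lem:compress} applies. This characterizes $p(M)=2$.

A surface that is orientable or has a boundary embeds in $\R^3$, so $p(M)\le3$. A closed nonorientable surface of even Euler characteristic is a Klein bottle with handles. Its usual immersion in $\R^3$ has one double circle, whose preimage consists of two disjoint circles. Taking $\psi=0$ on one and $\psi=1$ on the other gives $p(M)\le3$.

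Let $M$ be closed with odd Euler characteristic. A lifted immersion in $S^3$ would give the embedding $\exp(\psi)f$ in $\R^4$, to which the radial field is nowhere tangent. Its normal Euler number would then be zero. By Whitney's congruence (see~\cite{massey}), this number equals twice the Euler characteristic modulo $4$, a contradiction. Hence $p(M)=4$ by \eqref{eq:pe}.
\end{proof}

For example, a torus has RMDs of rank $4$ whose relative least-squares error tends to zero, but for small $\rho$ and dense samples each of them is wrong by at least $\varepsilon_2$ in some entry. The Klein bottle needs no more rank than the torus, although it does not embed in $\R^3$.

In any dimension, $r^*(M)=d+2$ if $M$ is diffeomorphic to a domain of $\R^d$, however it is curved. For $M$ without boundary, the covering argument shows that $r^*(M)=d+2$ exactly when $M$ is diffeomorphic to $S^d$. The threshold thus even distinguishes exotic spheres from the standard one. At the other extreme, if $d\ge4$ is a power of $2$, the real projective space of dimension $d$ has no immersion in $\R^{2d-2}$~\cite[Theorem~4.8]{ms}. Its entrywise threshold is at least $2d+1$, whereas its least-squares threshold is $d+2$.

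\subsection{EDMC}\label{sec:edmc}

Theorem~\ref{th:emb} says that an entrywise accurate RMD preserves the topology of the data. It need not preserve the geometry, even when an exact decomposition exists and its rank is known.

\begin{theorem}\label{th:edmc}
Let $B\subset\R^d$ be a closed ball, and let $F$ be a smooth diffeomorphism of $\R^d$ with $dF^TdF\succ I$ on $B$. Let $\alpha=(1+\frac12d(d+1)^2)^{-1}$. For every small $\rho$ and all $x_1,\dots,x_n\in B$, there are a matrix $D$ of rank at most $d+2$ and a matrix $Z$ with $\max(0,Z)=\rho^2X$ such that the residual $S_{ij}=\rho^2-D_{ij}-Z_{ij}$ satisfies
\[
\|S\|_{\max}\le C\rho^\alpha\|\rho^2X\|_{\max},\qquad\|S\|_F\le C\rho^\alpha\|\rho^2X\|_F,
\]
while
\[
\big|D_{ij}-\|F(x_i)-F(x_j)\|^2\big|\le C\rho^\alpha\qquad\text{for all }i,j.
\]
The constant $C$ depends only on $B$ and $F$.
\end{theorem}

\begin{proof}
In Section~\ref{sec:upper}, take $M=B$, $\Sigma=\{1\}\times\R^d$, $f=(1,F)$, $\psi=0$ and $u_0=\frac12\|F\|^2$. Then $K_{u_0}(x,y)=\|F(x)-F(y)\|^2$, and $G_{u_0}=dF^TdF\succ g$ if $U$ is small enough. Put $\lambda=\rho^{-\alpha}$ and $D_{ij}=D(x_i,x_j)$, with $D$ as in \eqref{eq:D}. The last claim is \eqref{eq:Dfar}.

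Let $C_0$ be as in Step 3. If $\|x_i-x_j\|\le C_0\rho$, set $Z_{ij}=\rho^2-\|x_i-x_j\|^2$. Then $S_{ij}=O(\rho^{2+\alpha})$ by \eqref{eq:Dnear}. For the other pairs, $D_{ij}\ge\rho^2$ by \eqref{eq:Dmid}, \eqref{eq:Dfar} and the injectivity of $F$. We set $Z_{ij}=\rho^2-D_{ij}\le0$, so that $S_{ij}=0$. This proves the first bound, and Lemma~\ref{lem:pairs} gives the second.
\end{proof}

With $F(x)=10x$, the relative residual tends to zero while the completed long distances are about ten times too large. A small residual therefore does not certify the completion uniformly in $\rho$. This does not conflict with the successful recoveries reported in~\cite{gps}, where a fixed fraction of the distances is observed.

\section{Conclusion}

We determined the rank that RMD needs for the similarity matrix of a compact manifold in the sparse limit. For LS-RMD and Latent-RMD, it is $d+2$ and measures the dimension (Theorem~\ref{th:ls}). When every entry must be accurate, it is $p(M)+2$ and measures the differential topology (Theorem~\ref{th:main}). The curvature and the ambient dimension affect only the constants. We also showed that LS-RMD can fail to have a minimizer, and that a small residual in EDMC is compatible with a large completion error.

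These results concern the best decompositions. They do not assert that the algorithms of~\cite{gps,saul3} find them, and we have not optimized the exponents or the constants. Natural next problems are to find the optimal rates, to compute entrywise accurate decompositions efficiently from $X$ alone, and to determine the threshold when the zeros of $X$ must be reproduced exactly.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:start}}

\begin{proof}
Let $u_*=1$ if $\kappa=1$, and $u_*=\frac12\|f\|^2$ if $\kappa=0$. In both cases $G_{u_*}=g_0$ and $K_{u_*}(x,y)=\|f(x)-f(y)\|^2$. Consider the compact set
\[
\mathcal Z=\{(x,y)\in M\times M:\ \|x-y\|\ge t_0,\ \psi(y)\ge\psi(x)\}.
\]
If $(x,y)\in\mathcal Z$ and $f(x)=f(y)$, then $\langle P_\psi(x),f(y)\rangle=\psi(x)$. Hence $K_\psi(x,y)=2(\psi(y)-\psi(x))$, which is positive because $(f,\psi)$ is injective. So $K_\psi>0$ on an open neighborhood in $\mathcal Z$ of the zero set of $K_{u_*}$. On the rest of $\mathcal Z$, $K_{u_*}$ is bounded away from zero. It follows that $K_{u_*}+\eta K_\psi>0$ on $\mathcal Z$ for small $\eta>0$. For small $\eta$ we also have $G_{u_*+\eta\psi}\succeq\frac12g_0$ on $U$.

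Let $u_0=\Lambda(u_*+\eta\psi)$, with $\Lambda$ so large that $G_{u_0}\succ g$. The continuous function $\max\{\frac12K_{u_0}(x,y),\psi(x)-\psi(y)\}$ is positive on the compact set of pairs in $M$ with $\|x-y\|\ge t_0$. Let $\gamma$ be a positive lower bound for it.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:corr}}

\begin{proof}
\emph{Decomposition of the excess.} We follow Nash~\cite{nash}. Let $U_3\subset U$ be a compact neighborhood of $U_2$. At any given point, there are coordinates in which
\[
G_{u_0}-g=\sum_idz_i^2+\sum_{i<j}(dz_i+dz_j)^2.
\]
These $\frac12k(k+1)$ squares form a basis of the symmetric forms. Near the point, $G_{u_0}-g$ is therefore a combination of them with smooth positive coefficients.

Cover $U_3$ by finitely many small open sets on which such a representation holds, arranged in $k+1$ families of pairwise disjoint sets. For example, one can take open stars in the barycentric subdivision of a fine triangulation. Choose smooth nonnegative functions, compactly supported in these sets, whose squares sum to at most $1$ on $U$ and to $1$ on $U_3$. Multiply the local representations by these squares, and merge terms with disjoint supports within each family.

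We obtain smooth functions $a_j\ge0$ and $\xi_j$, $1\le j\le J$, where $a_j$ has compact support on which $d\xi_j\ne0$. The forms
\[
G_j=G_{u_0}-\sum_{i\le j}a_i^2\,d\xi_i^2,\qquad0\le j\le J,
\]
satisfy $G_j\succeq g$ on $U$, and $G_J=g$ on $U_3$. None of these objects depends on $\lambda$.

\emph{One corrugation.} Fix $j$, and write $a=a_j$ and $\xi=\xi_j$. Near the support of $a$, let $V$ be the multiple of the $G_j$-gradient of $\xi$ with $d\xi(V)=1$, and let $b=G_j(V,V)^{1/2}>0$. Then
\[
G_j=G_\perp+b^2d\xi^2,\qquad G_{j-1}=G_\perp+(a^2+b^2)\,d\xi^2,\qquad G_\perp(V,\cdot)=0 .
\]
Choose a smooth $1$-periodic function $\vartheta$ with mean $0$ and mean square $1$, such that $(a/b)(z)\,\vartheta(t)\ge-\frac12$ for all $z$ and $t$. To obtain one, take a sufficiently concentrated nonnegative periodic function of mean $1$, subtract $1$, and divide by its standard deviation. Since $\vartheta$ and $\vartheta^2-1$ have mean zero, there are periodic functions with $\vartheta_1'=\vartheta$, $\vartheta_2''=\vartheta$ and $\vartheta_3''=\vartheta^2-1$.

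Let $\Phi_t$ be the flow of $V$. For a large frequency $\nu$, define
\[
v=\nu^{-2}\big(2ab\,\vartheta_2(\nu\xi)+a^2\vartheta_3(\nu\xi)\big),\qquad
T(z)=\Phi_{t(z)}(z),\quad t=\nu^{-1}\frac ab\,\vartheta_1(\nu\xi),
\]
with $v=0$ and $T=\id$ outside the support of $a$. In a fixed finite atlas, the derivatives of order $s\le3$ of $v$ are $O(\nu^{s-2})$, and those of $T-\id$ are $O(\nu^{s-1})$. With $\vartheta$ evaluated at $\nu\xi$, we have
\[
\nabla^2v=\big(2ab\vartheta+a^2(\vartheta^2-1)\big)d\xi^2+O(\nu^{-1}),\qquad
dT=I+\frac ab\,\vartheta\;V\otimes d\xi+O(\nu^{-1}).
\]
The leading term of $dT$ preserves $G_\perp$ and multiplies $d\xi$ by $1+a\vartheta/b$. Hence
\begin{equation}\label{eq:one}
G_{j-1}+\nabla^2v=G_\perp+(b+a\vartheta)^2d\xi^2+O(\nu^{-1})=T^*G_j+O(\nu^{-1}).
\end{equation}
The determinant of this leading term is $1+a\vartheta/b\ge\frac12$, so $dT$ has a uniformly bounded inverse for large $\nu$. Thus $T$ is a proper local diffeomorphism of the connected manifold $U$, and hence a covering map. Scaling $t$ to zero gives a homotopy from $T$ to the identity, so the covering has one sheet. Therefore $T$ is a diffeomorphism.

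\emph{Iteration.} Let $v_j$ and $T_j$ be the objects just constructed for the index $j$, with $\nu=\lambda^j$. Starting from $u_0$ and $\Psi_0=\id$, define
\[
u_j=u_{j-1}+v_j\circ\Psi_{j-1},\qquad\Psi_j=T_j\circ\Psi_{j-1}.
\]
By induction and the chain rule, $\Psi_j-\id=O(\lambda^{-1})$, the inverse of $d\Psi_j$ is bounded, and the derivatives of $\Psi_j$ of order $s=1,2,3$ are $O(\lambda^{j(s-1)})$. It follows that $v_j\circ\Psi_{j-1}$ is $O(\lambda^{-j})$ in $C^1$, and that its $C^3$ norm is
\[
O\big(\lambda^j+\lambda^{j-1}+\lambda^{-j}\lambda^{2(j-1)}\big)=O(\lambda^j).
\]
Moreover, $dv_j=O(\lambda^{-j})$ and the second derivatives of $\Psi_{j-1}$ are $O(\lambda^{j-1})$, so
\[
\nabla^2(v_j\circ\Psi_{j-1})=\Psi_{j-1}^*(\nabla^2v_j)+O(\lambda^{-1}).
\]
Assume that $G_{u_{j-1}}=\Psi_{j-1}^*G_{j-1}+O(\lambda^{-1})$, which is true for $j=1$. Then \eqref{eq:one} gives
\[
G_{u_j}=\Psi_{j-1}^*\big(G_{j-1}+\nabla^2v_j\big)+O(\lambda^{-1})=\Psi_j^*G_j+O(\lambda^{-1}).
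\]
Take $u=u_J$ and $\Psi=\Psi_J$. We have proved (i)--(iii). For large $\lambda$ we have $\Psi(U_2)\subset U_3$, where $G_J=g$, and this proves (iv).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compress}}

\begin{proof}
The flow argument below is that of~\cite{rs}. If $d=1$, then $M$ is an interval or a circle and $p(M)=1$, so we assume $d\ge2$. Regard $M$ as a submanifold of $\R^{k+1}$ with a unit normal field $\mathbf n:M\to S^k$.

We first arrange that $\mathbf n$ omits some value $-\mathbf e$. If $k>d$, this follows from Sard's theorem. If $k=d$, choose a regular value $-\mathbf e$ that is not attained on the boundary. Its preimage is a finite subset of the interior. Since $M$ is connected, a diffeomorphism of $M$ moves this subset into an open collar of the boundary. The complement of the collar is diffeomorphic to $M$. Hence $M$ contains a copy of itself on which $\mathbf n\ne-\mathbf e$, and we replace $M$ by this copy.

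Along $M$, the field $V=\mathbf n+\mathbf e$ satisfies
\[
\langle V,\mathbf n\rangle=\langle V,\mathbf e\rangle=1+\langle\mathbf n,\mathbf e\rangle>0 .
\]
In particular, it is nowhere tangent to $M$. Using a cutoff function, extend it to a smooth field on $\R^{k+1}$ such that $\langle V,\mathbf e\rangle\ge c>0$ everywhere and $V=\mathbf e$ outside a compact set. Its flow $\Phi_t$ exists for all times and preserves $V$. So $V$ is nowhere tangent to $\Phi_t(M)$. For large $t$, the manifold $\Phi_t(M)$ lies in the region where $V=\mathbf e$.

The orthogonal projection of $\Phi_t(M)$ onto $\mathbf e^\perp\cong\R^k$ is then an immersion, and the height $\langle\cdot,\mathbf e\rangle$ separates points with the same projection. Composing with an embedding of $\R^k$ in $S^k$ gives a lifted immersion of $M$ in $S^k$.
\end{proof}

\end{document}
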